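# A Short Proof of the Regret Bound for Dichotomous Optimistic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Dichotomous Optimistic Search (DOS; Audiffren, 2021) uses $T$ binary responses to locate the stimulus at which a psychometric function reaches a target probability. We give a short proof of its regret bound $(3+\nu)\sqrt{(\log T)^2\log\log T/T}$, for the same algorithm and with the same constant. The proof has one probabilistic step, which does not involve the algorithm, and one deterministic step, which tests at most two arms. It covers more horizons than the original argument does. We also show that the original statement, which allows every horizon, is false, and that our restriction on $T$ is necessary up to a numerical constant.

## 1. Introduction

A psychometric experiment looks for the stimulus intensity that an observer detects with a prescribed probability. Audiffren (2021) treats this task as a bandit problem and solves it with DOS, a bisection in which each comparison is a sequential test of bounded length. The main theorem of that paper states that, for a psychometric function with smoothness parameters $(\nu,\rho)$, the simple regret satisfies

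$$\mathbb E(\mathcal R_T)\le(3+\nu)\sqrt{\frac{(\log T)^2\log\log T}{T}}.\tag{1}$$

The original proof follows the search forward. It shows that the sequence of arms is deterministic on a suitable event, uses this to estimate the probability of that event, and tracks the arms by induction down to a critical depth.

We avoid this work in two ways. First, we control the noise on *windows of time*. Unlike the arms, these are fixed in advance, so the path of the search is irrelevant. Second, we argue *backward from the output*. Its quality is certified either by its own responses or by those at the two ends of the final interval.

The printed theorem needs two clarifications.

- **The horizon.** Inequality (1) is stated for all $T>0$, but its proof relies on $T>16$ and $\log\log T>1/\log(1/\rho)$ (Audiffren, 2021, Proposition 1(A)). Without a restriction of this kind, (1) is false (Proposition 1 below). We prove it under the weaker condition
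$$\log\log T\ge\frac1{2\log(1/\rho)},\tag{2}$$
as a consequence of a bound that needs no relation between $T$ and $\rho$.
- **The test.** We use the confidence radius that the source defines in its equation (7) and analyses throughout. Its pseudocode has twice this radius. For that variant our proof gives $9/2+\nu$, and the constant $3+\nu$ can fail (Proposition 2).

## 2. The Threshold Estimation Problem

**Notation.** Let $\Psi:[0,1]\to[0,1]$ be continuous and non-decreasing. The agent knows a target $\mu_*=\Psi(s_*)$, but neither $\Psi$ nor $s_*$. At each time $t=1,\dots,T$, she chooses an arm $x_t\in[0,1]$ and observes $Y_t\in\{0,1\}$, whose conditional mean given the past is $\Psi(x_t)$. She then outputs an arm $\hat s$ and incurs the regret $\mathcal R_T=|\Psi(\hat s)-\mu_*|\le1$.

**Assumption 1.** There are $\nu>0$ and $0<\rho<1$ such that, for all $h>0$ and $s\in[0,1]$,
$$|s-s_*|\le2^{-h}\implies|\Psi(s)-\mu_*|\le\nu\rho^h.$$

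Logarithms are natural. We write
$$L=\log T,\qquad \ell=\log\log T,\qquad \varepsilon=\sqrt{\frac{L^2\ell}{T}},\qquad m=\Big\lfloor\frac{T}{L\ell}\Big\rfloor+1 .$$
The right side of (1) is then $(3+\nu)\varepsilon$, and
$$L/m\le\varepsilon^2.\tag{3}$$

## 3. Related Works

**Threshold estimation.** The closest work is Audiffren (2021), and we know of no other proof of (1) for DOS. We keep two of its ideas: the case distinction according to whether a promising arm is found, and the triangle inequality that bounds the regret of such an arm. Audiffren & Bresciani (2022) compare DOS with other psychometric procedures, and Audiffren (2023) proposes a different algorithm for the problem.

**Noisy bisection.** Fontaine et al. (2020) and Yu et al. (2025) analyse bisection with a sequential test at each midpoint. Both control the errors stage by stage, and their algorithms have no cap on the pulls of an arm. The bound of Yu et al. is, like our Lemma 2, the maximum of a noise term and a depth term. For search among finitely many ordered coins, see Karp & Kleinberg (2007) and Gretta & Price (2023).

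**Other related works.** Neither of our two devices is new in itself. A union bound over all time intervals is standard in non-stationary bandits (e.g. Auer et al., 2019). Locating a root from the signs at the ends of an interval is the classical argument for bisection.

## 4. Contributions

### 4.1. DOS

Algorithm 1 describes DOS through its current interval. For the current arm, $n$ is the number of pulls and $D/n$ is the empirical mean minus $\mu_*$. The two stopping conditions are rules (7) and (8) of the source, and $c=3/2$ unless stated otherwise.

> **Algorithm 1** DOS (Audiffren, 2021)
>
> Start with $[a,b]=[0,1]$ and $n=D=0$. For $t=1,\dots,T$:
>
> 1. Pull $x_t=(a+b)/2$. Set $n\leftarrow n+1$ and $D\leftarrow D+Y_t-\mu_*$.
> 2. If $|D|>c\sqrt{nL}$ (the test *fires*) or $n=m$, *leave* the arm as follows:
>    - if $n=m$, mark $x_t$ as *promising*;
>    - if $D<0$, set $a\leftarrow x_t$, and otherwise set $b\leftarrow x_t$;
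>    - reset $n$ and $D$ to $0$.
>
> Output the last promising arm if there is one, and $(a+b)/2$ otherwise.

### 4.2. The regret bound

**The noise.** A *window* is a nonempty set $W$ of consecutive times in $\{1,\dots,T\}$. Let $Z_W=\sum_{t\in W}(Y_t-\Psi(x_t))$. Given the past, each summand is centered and lies in a known interval of length one. The Hoeffding–Azuma inequality (Cesa-Bianchi & Lugosi, 2006, Lemma A.7) therefore gives, for fixed $W$ and $u>0$,
$$\mathbb P(|Z_W|>u)\le2e^{-2u^2/|W|}.$$
This is the only outside result in the proof. Let $\mathcal E$ be the event that $|Z_W|\le\frac54\sqrt{|W|L}$ for every window $W$.

**Lemma 1.** *If $T\ge16$, then $\mathbb P(\mathcal E)\ge1-1/T$.*

*Proof.* Each of the $T(T+1)/2$ windows fails with probability at most $2T^{-25/8}$. The total is $T^{-1}(1+1/T)\,T^{-1/8}\le 1/T$. □

**The output.** The next step is deterministic.

**Lemma 2.** *Let $c\ge5/4$ and let Assumption 1 hold. On $\mathcal E$,*
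$$\mathcal R_T\le\max\Big\{\big(c+\tfrac54\big)\varepsilon+\tfrac1m,\ \ \nu\rho^{T/m}\Big\}.$$

*Proof.* The pulls of an arm form a window. So if the arm $s$ is left with counters $(n,D)$, then
$$\big|D-n(\Psi(s)-\mu_*)\big|\le\tfrac54\sqrt{nL}.\tag{4}$$

Suppose that the output is a promising arm. It was left with $n=m$, and the test had not fired one pull earlier, so $|D|\le c\sqrt{mL}+1$. Dividing (4) by $m$ and using (3) gives $\mathcal R_T\le(c+\frac54)\varepsilon+\frac1m$.

Otherwise no arm is promising, and the output is the midpoint of the final interval $[a,b]$. Either $a=0$, or $a$ is an arm that was left with $D<-c\sqrt{nL}$, in which case (4) gives $\Psi(a)<\mu_*$. Either way $a\le s_*$, and symmetrically $s_*\le b$. Hence $|\hat s-s_*|\le2^{-(k+1)}$, where $k$ is the number of halvings. At most $k+1$ arms were pulled, each at most $m$ times, so $k+1\ge T/m$. Assumption 1 gives $\mathcal R_T\le\nu\rho^{T/m}$. □

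**Theorem 1** (Simple regret of DOS)**.** *Under Assumption 1, for every $T\ge16$,*
$$\mathbb E(\mathcal R_T)\le3\varepsilon+\nu\rho^{T/m}.\tag{5}$$
*If (2) also holds, then $\mathbb E(\mathcal R_T)\le(3+\nu)\varepsilon$, which is (1).*

*Proof.* Since $\mathcal R_T\le1$, we may assume $\varepsilon\le1/3$. Lemmas 1 and 2 give
$$\mathbb E(\mathcal R_T)\le\max\big\{(c+\tfrac54)\varepsilon,\ \nu\rho^{T/m}\big\}+\tfrac1m+\tfrac1T.\tag{6}$$
As $L\ge2$ and $\ell\ge1$, inequality (3) gives $\frac1m+\frac1T\le\varepsilon^2\big(\frac1L+\frac1{L^2\ell}\big)\le\frac\varepsilon4$. With $c=3/2$, this proves (5).

Next, $m\le T/(L\ell)+1$ gives
$$\frac Tm\ge\frac{L\ell}{1+L\ell/T}\ge\ell(L-\varepsilon^2)\ge\ell(L-1).$$
Condition (2) says that $\rho^{\ell}\le e^{-1/2}$. It therefore implies $\rho^{T/m}\le\sqrt{e/T}\le\varepsilon$. □

The proof of the regret bound ends here. The remaining statements only describe its range of validity, and they are proved in Appendix A.

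### 4.3. Comparison with the original statement

**Remark 1** (All horizons)**.** The right side of (1) is undefined for $T\le2$, and Theorem 1 remains true for $3\le T<16$. If $\rho\le3/4$, as one may take for every Lipschitz $\Psi$, then (1) holds for every $T\ge4$.

For $\rho$ close to one, a restriction on $T$ cannot be avoided.

**Proposition 1** (The bound is not uniform in $\rho$)**.**

*(A) For every $T\ge10^5$, inequality (1) fails for some continuous, strictly increasing $\Psi$ that satisfies Assumption 1 with $\nu=1/2$.*

*(B) For every large enough $T$, there is such an example with $\log\log T=\dfrac{1}{1000\log(1/\rho)}$.*

Finally, we consider the doubled radius in the source's pseudocode.

**Proposition 2** (Doubled radius)**.** *Let $c=3$.*

*(A) Theorem 1 holds with $9/2$ in place of $3$. If $\nu\ge3/2$, its second assertion holds unchanged.*

*(B) For every large enough $T$, inequality (1) fails for some $\Psi$ that satisfies Assumption 1 with $\rho=1/2$.*

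## 5. Discussion

The original argument passes through five lemmas, a corollary and a proposition. The present one does not need the error probabilities of individual comparisons, the conditioning on the behaviour of the search, the identification of its path, the induction along that path, or the critical depth. Both cases follow from the single inequality (4). The gap between the noise level $5/4$ and the test level $3/2$ also pays for the rounding of the cap and for the failure probability, two terms that the original computation does not absorb.

The proof never uses continuity. It uses monotonicity only through the sign of $\Psi-\mu_*$ on each side of $s_*$, and it applies unchanged to responses in $[0,1]$ with conditional mean $\Psi(x_t)$. We have not determined the best constant in (2), which lies between $1/1000$ and $1/2$.

## A. Technical Proofs

Nothing in this appendix is used in the proof of Theorem 1.

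### Proof of Remark 1

The function $g(T)=9L^2\ell$ is increasing for $T\ge3$, and
$$g(4)>5,\quad g(5)>11,\quad g(11)>45,\quad g(45)>174,\quad g(174)>390.$$
So for $4\le T\le390$ we have $g(T)\ge T$, that is, $3\varepsilon\ge1$. Both (1) and (5) are then trivial. For $T>390$ we have $\ell>1.78>1/(2\log\frac43)$, so (2) holds whenever $\rho\le3/4$.

For $T=3$ we have $m=30$, so no arm is promising. The test can fire only on three equal responses at distance more than $0.9$ from $\mu_*$. The resulting halving discards $s_*$ with probability less than $10^{-3}$. Hence $\mathbb E(\mathcal R_3)\le\nu\rho+10^{-3}$. Both assertions of Theorem 1 follow, because $\varepsilon>0.19$ and (2) forces $\rho<0.01$. □

### Proof of Proposition 1

Take $\mu_*=1/2$ and $s_*=1/3$, and write $u=s-1/3$ and $\rho=2^{-\alpha}$. After $k$ halvings the output is a multiple of $2^{-(k+1)}$, so
$$|\hat s-1/3|^\alpha\ge\big(2^{-(k+1)}/3\big)^\alpha\ge\rho^{k+3}.\tag{7}$$
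Both functions below are continuous and strictly increasing, and satisfy Assumption 1 with parameters $(1/2,\rho)$.

**(A)** Let $\alpha=1/(T+3)$ and $\Psi(s)=\frac12+\frac12\operatorname{sign}(u)|u|^\alpha$. Since $k\le T$, inequality (7) gives $\mathcal R_T\ge1/4$ on every run. But $\frac72\varepsilon<0.2$ for $T\ge10^5$.

**(B)** Let $\rho=e^{-1/(1000\ell)}$ and
$$\Psi(s)=\tfrac12+\operatorname{sign}(u)\min\big\{(4+|u|)\varepsilon,\ \tfrac12|u|^\alpha\big\}.$$
Then $|\Psi-\mu_*|\le5\varepsilon$. On $\mathcal E$, if the test fires after $n$ pulls of an arm, (4) gives
$$\tfrac32\sqrt{nL}<5n\varepsilon+\tfrac54\sqrt{nL},\qquad\text{that is,}\qquad n>\frac{T}{400L\ell}.$$
The last inequality also holds for $n=m$. Thus $k\le400L\ell$ on $\mathcal E$, and (7) gives
$$\mathcal R_T\ge\min\{4\varepsilon,\ \tfrac12\rho^3T^{-2/5}\}.$$
For large $T$ this minimum is $4\varepsilon$. By Lemma 1, $\mathbb E(\mathcal R_T)\ge4\varepsilon(1-1/T)>\frac72\varepsilon$. □

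### Proof of Proposition 2

**(A)** Take $c=3$ in the proof of Theorem 1. Inequality (6) becomes
$$\mathbb E(\mathcal R_T)\le\max\{\tfrac{17}4\varepsilon,\ \nu\rho^{T/m}\}+\tfrac14\varepsilon,$$
and $\rho^{T/m}\le\varepsilon$ under (2). Both claims follow.

**(B)** Let $T$ be large, $\mu_*=T^{-2}$ and $p=3\varepsilon+14\varepsilon^2$. Let $\Psi$ interpolate linearly between the points
$$(0,0),\qquad(\tfrac12,\,2\mu_*),\qquad(\tfrac12+2^{-T-1},\,p),\qquad(1,p).$$
Then $s_*=1/4$ and $|\Psi(s)-\mu_*|\le4p\,|s-s_*|$. So Assumption 1 holds with $\nu=4p$ and $\rho=1/2$, and
$$(3+\nu)\varepsilon=3\varepsilon+12\varepsilon^2+o(\varepsilon^2).$$

With probability at least $1-2/T$, the first arm returns $m$ zeros and the search moves right. All later arms then have mean $p$. The budget suffices to complete the next $J=\lfloor T/m\rfloor-1\sim L\ell$ arms, and these are promising independently, with a common probability $q$. If any of them is promising, the regret is $p-\mu_*$.

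We claim that $q$ stays bounded away from zero as $T\to\infty$. Let $N=m-1\le L/\varepsilon^2$ and $r=\lfloor N/4\rfloor$. Let $M_n$ be the centered partial sums of independent Bernoulli$(p)$ variables. Since $D\ge-n\mu_*$, the test cannot fire downward, so an arm is promising if $np+M_n\le3\sqrt{nL}$ for all $n\le N$. Now $np\le2\sqrt{nL}$ for $n\le r$, and $np\le3\sqrt{nL}+14L$ for $n\le N$. It therefore suffices that

1. $M_n\le\sqrt{nL}$ for all $n\le r$, and
2. $M_n\le-14L$ for all $r\le n\le N$.

By Hoeffding's inequality, the first condition fails with probability at most $1/T$. For the second, put $\sigma^2=Np(1-p)\sim3\sqrt{T/\ell}$, so that $\sigma\ge14L$ for large $T$. The variance of $M_r$ is asymptotic to $\sigma^2/4\to\infty$, so the central limit theorem gives $\mathbb P(M_r\le-3\sigma)\to\Phi(-6)$, where $\Phi$ is the standard normal distribution function. By Kolmogorov's maximal inequality, $\max_{r\le n\le N}|M_n-M_r|\le2\sigma$ with probability at least $3/4$, and this event is independent of $M_r$. Hence $\liminf q\ge\frac34\Phi(-6)>0$.

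Since $J/L\to\infty$, we get $(1-q)^J\le1/T$ for large $T$. Consequently
$$\mathbb E(\mathcal R_T)\ge(p-\mu_*)(1-3/T)=3\varepsilon+14\varepsilon^2-o(\varepsilon^2)>(3+\nu)\varepsilon.\qquad□$$
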